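# Sharp limits of self-weighted inference for augmented double autoregressive models with null coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Li and Zhu (2019) developed self-weighted inference for stationary augmented double autoregressive models. This paper determines how far their stationarity condition can be relaxed. We assume a fixed weight that decays polynomially with exponent above four, at least one positive volatility coefficient, and innovations with a finite fourth moment and a bounded, continuous, positive density. The answer depends on the Lyapunov exponent $\gamma$ and on the greatest common divisor $g$ of the lags with non-zero coefficients.

In the stationary region $\gamma<0$, the asymptotic variance of the self-weighted estimator has exact order $|\gamma|^{-g}$ on compact parameter sets with a fixed pattern of zeros. When $\gamma=0$, the estimator converges at rate $n^{1/4}$ if $g=1$ and at rate $\sqrt{\log n}$ if $g=2$. It is inconsistent if $\gamma=0$ and $g\ge3$, or if $\gamma>0$. The Wald, Lagrange multiplier and quasi-likelihood ratio statistics, with the Hessian taken in its information form, keep their null limits in all the consistent cases. In the other cases, none of the three tests has power tending to one.

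## 1. Introduction

Heavy-tailed time series are often fitted by self-weighted estimators, which avoid moment conditions by discounting the observations that follow large values; see Ling (2005). Jiang, Li and Zhu (2019), JLZ hereafter, applied this device to the augmented double autoregressive (ADAR) model
$$
y_t=u+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\Big(\omega+\sum_{i=1}^q\alpha_iy_{t-i}^2\Big)^{1/2},\tag{1.1}
$$
where $\omega>0$, $\alpha_i\ge0$, and the $\eta_t$ are i.i.d. with mean zero and variance one. It extends the DAR model of Ling (2007) by admitting null volatility coefficients. JLZ obtained the limit laws of the self-weighted Gaussian quasi-maximum likelihood estimator (S-GQMLE) and of three associated tests. They require no moment of $y_t$, only stationarity and ergodicity. We ask whether this remaining condition can be weakened, and how accurate the method is when the condition barely holds.

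The closest results without stationarity concern unweighted estimators. Jensen and Rahbek (2004) and Francq and Zakoïan (2012) treated first-order ARCH and GARCH models. Chen, Li and Ling (2014) and Guo, Li and Li (2019) treated the explosive DAR(1) model. The last paper, in its Remarks 4 and 5, leaves open both the case of a zero Lyapunov exponent and that of higher orders.

Estimation under null recurrence was studied by Karlsen and Tjøstheim (2001) and Li, Tjøstheim and Gao (2016), who take recurrence and its index as assumptions. The rate $n^{1/4}$ is familiar from regression on a random walk (Park and Phillips, 2001). Recurrence of critical affine recursions is known in dimension one; see Babillot, Bougerol and Elie (1997). Aoun, Brofferio and Peigné (2024) proved it in higher dimensions for several classes of matrices, including strongly irreducible invertible ones. With Gaussian innovations, model (1.1) has the law of an affine recursion. Null coefficients can, however, destroy strong irreducibility and, as we show, recurrence.

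We obtain three results under Assumptions 2.1–2.3 below. These require regular innovations, at least one positive $\alpha_i$, and a fixed, polynomially decaying weight such as the one preferred by JLZ. Let $\gamma$ be the Lyapunov exponent and $g$ the greatest common divisor of the lags with non-zero coefficients.

First, we find the exact domain of the S-GQMLE. It is consistent if and only if
$$
\gamma<0,\qquad\text{or}\qquad \gamma=0\ \text{ and }\ g\le2.\tag{R}
$$
The stationary models are those with $\gamma<0$. In the two additional cases we derive the limit laws, with rates $n^{1/4}$ and $\sqrt{\log n}$. When (R) fails, all the volatility coefficients are estimated as exactly zero with a probability that does not vanish.

Second, we prove a lower bound, with a matching upper bound, inside the stationary setting of JLZ. On compact parameter sets with a fixed pattern of zeros, every eigenvalue of their sandwich covariance matrix has order $|\gamma|^{-g}$. No choice of weight in our class changes the exponent.

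Third, we show that (R) is also the exact domain of their tests. Under (R), the three statistics, with the Hessian in its information form, have their usual null limits, and the Wald and quasi-likelihood ratio tests are consistent. Against an alternative that violates (R), none of the three tests is consistent.

The informal reason is as follows. The series consists of $g$ independent interlaced strands. The logarithmic size of each behaves like a reflected random walk with drift $\gamma$. The weight is appreciable only when all $g$ strands are small together, so (R) is the recurrence criterion of Pólya (1921) in dimension $g$.

The proofs use the direction chain of Cline and Pu (2004), the splitting construction of Nummelin (1984), and the cone projection argument of Andrews (1999). The main work is to prove ergodicity of the direction chain for every pattern of zeros, and to obtain sharp return time estimates at and near $\gamma=0$.

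Section 2 deals with estimation, Section 3 with testing, and Section 4 gives an example. Appendix A proves the theorems from the lemmas in Appendix B.

We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x'Ax$, and $\rho(x)=(1+\|x\|)^{-1}$ in any dimension. Convergence in distribution is denoted by $\to_{\mathcal L}$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$.

## 2. Limits of self-weighted estimation

Put $\theta=(\phi',\alpha')'\in\mathbb R^d$, where $\phi=(u,\phi_1,\dots,\phi_p)'$ and $\alpha=(\omega,\alpha_1,\dots,\alpha_q)'$. Let $m=\max(p,q)$ and $X_t=(y_t,\dots,y_{t-m+1})'$. The data $y_1,\dots,y_n$ follow (1.1) with true value $\theta_0$ and an arbitrary fixed, observed $X_0$. Set
$$
\mathbf y_t=(1,y_t,\dots,y_{t-p+1})',\qquad \mathbf x_t=(1,y_t^2,\dots,y_{t-q+1}^2)',
$$
$$
h_t(\theta)=\alpha'\mathbf x_{t-1},\qquad \eta_t(\theta)=\frac{y_t-\phi'\mathbf y_{t-1}}{\sqrt{h_t(\theta)}}.
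$$
With $w_t=w(X_{t-1})$, the S-GQMLE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$
F_n(\theta)=\frac1n\sum_{t=1}^nw_t\ell_t(\theta),\qquad \ell_t(\theta)=\tfrac12\{\log h_t(\theta)+\eta_t^2(\theta)\}.
$$

**Assumption 2.1.** $E\eta_t^4<\infty$, and $\eta_t$ has a bounded, continuous and strictly positive density $f$.

**Assumption 2.2.** $\Theta=[-\bar u,\bar u]\times[-\bar\phi,\bar\phi]^p\times[\underline\omega,\bar\omega]\times[0,\bar\alpha]^q$ with $\underline\omega>0$. The only constraints that may bind at $\theta_0$ are $\alpha_i\ge0$. At least one of $\alpha_{10},\dots,\alpha_{q0}$ is positive.

**Assumption 2.3.** The function $w$ is fixed and measurable, and $0<w(x)\le C\rho(x)^b$ for some $b>4$.

Assumption 2.1 covers the three innovation laws simulated by JLZ. Assumption 2.2 allows any pattern of zeros except the one that makes (1.1) a linear autoregression. Assumption 2.3 holds with $b=6$ for their preferred weight $w_t=(1+\sum_{i\le m}y_{t-i}^6)^{-1}$, and for their other weight when its threshold is fixed. Our results do not cover $w\equiv1$ or thresholds estimated from the sample.

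Call a lag $i$ *active* if $\phi_{i0}\ne0$ or $\alpha_{i0}>0$, where absent coefficients count as zero. Let $g$ be the greatest common divisor of the active lags, and let $gk$ be the largest of them. The sequences $\{y_{gt-r}\}_t$, $r=0,\dots,g-1$, are independent, and we call them *strands*. Each follows model (1.1) of order $k$, with coefficients $\tilde\phi_i=\phi_{gi,0}$ and $\tilde\alpha_i=\alpha_{gi,0}$.

Dropping the intercepts from a strand gives the recursion $z_t=H(z_{t-1},\eta_t)$ on $\mathbb R^k$, where
$$
H(x,\eta)=\big(\tilde\phi'x+\eta\,\varsigma(x),\,x_1,\dots,x_{k-1}\big)',\qquad \varsigma(x)=\Big(\sum_{i=1}^k\tilde\alpha_ix_i^2\Big)^{1/2}.
$$
The Lyapunov exponent is $\gamma=\lim_t t^{-1}E\log\|z_t\|$. By Lemma B.2, it exists and does not depend on $z_0\ne0$. By Lemma B.5, $\{X_t\}$ has a stationary law if and only if $\gamma<0$.

Let $D$ be the covariance matrix of $(\eta_t,(\eta_t^2-1)/\sqrt2)'$, which is positive definite. Define the $d\times2$ matrix
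$$
\Gamma_t(\theta)=\operatorname{diag}\Big\{\frac{\mathbf y_{t-1}}{\sqrt{h_t(\theta)}},\ \frac{\mathbf x_{t-1}}{\sqrt2\,h_t(\theta)}\Big\},
$$
and write $\Gamma$ for $\Gamma_t(\theta_0)$ viewed as a function of $X_{t-1}$. For a measure $\mu$ on $\mathbb R^m$, put
$$
J=\int w\,\Gamma\Gamma'\,d\mu,\qquad \Sigma=\int w^2\,\Gamma D\Gamma'\,d\mu.
$$
Let $\Lambda\subset\mathbb R^d$ be the cone of vectors whose $\alpha_i$-coordinate is non-negative whenever $\alpha_{i0}=0$. Finally, let
$$
Z\sim\mathcal N(0,J^{-1}\Sigma J^{-1}),\qquad \lambda^\Lambda=\arg\min_{\lambda\in\Lambda}\|Z-\lambda\|_J.
$$

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) If (R) holds, then $\hat\theta_n\to\theta_0$ a.s. Moreover, $\{X_t\}$ has an invariant measure $\mu$ for which $J$ and $\Sigma$ are finite and positive definite, and*
$$
\sqrt{a_n}\,(\hat\theta_n-\theta_0)\to_{\mathcal L}\xi^{-1/2}\lambda^\Lambda .
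$$
*Here $\xi$ is independent of $Z$, and $a_n$ and $\xi$ are given in the table. When $\gamma<0$, $\mu$ is the stationary law.*

| Case | $a_n$ | $\xi$ |
|---|---|---|
| $\gamma<0$ | $n$ | $1$ |
| $\gamma=0,\ g=1$ | $\sqrt n$ | modulus of a standard normal variable |
| $\gamma=0,\ g=2$ | $\log n$ | standard exponential variable |

*(ii) If (R) fails, then*
$$
\liminf_{n\to\infty}P(\hat\alpha_{1n}=\dots=\hat\alpha_{qn}=0)>0 .
$$
*In particular, no positive volatility coefficient is consistently estimated.*

The first row recovers Theorem 2.1 of JLZ. Since $J$ is block diagonal, the projection leaves the conditional mean part of $Z$ unchanged. In the third row, that part of the estimator therefore has a multivariate Student limit with two degrees of freedom. The fitted orders play no role in the classification. A critical model with active lags $\{2,3\}$ is estimated at rate $n^{1/4}$, whereas one with the single active lag $3$ is not estimated consistently.

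The next theorem shows that $g$ also matters for stationary data.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.3 hold. Let $\mathcal K$ be a compact set of parameters satisfying Assumption 2.2, on which the sets $\{i:\phi_i\ne0\}$ and $\{i:\alpha_i>0\}$ are constant. There are $c,C>0$ such that, for every $\theta_0\in\mathcal K$ with $\gamma<0$, and with $\mu$ the stationary law,*
$$
c\,|\gamma|^{-g}I_d\ \le\ J^{-1}\Sigma J^{-1}\ \le\ C\,|\gamma|^{-g}I_d .
$$
*Also, $E(\lambda_j^\Lambda)^2\asymp|\gamma|^{-g}$ for every coordinate $j$.*

JLZ left the choice of weight open. Theorem 2.2 shows that, within Assumption 2.3, this choice affects only the constants.

## 3. Limits of the tests for null coefficients

Consider $H_0:K\theta_0=0$, where the matrix $K$ selects $d_3$ of the coefficients $\alpha_1,\dots,\alpha_q$. Let $\tilde\theta_n$ be the S-GQMLE restricted by $H_0$. Define
$$
J_n(\theta)=\frac1n\sum_{t=1}^nw_t\Gamma_t(\theta)\Gamma_t(\theta)',\qquad
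\Sigma_n(\theta)=\frac1n\sum_{t=1}^nw_t^2\Gamma_t(\theta)D_n(\theta)\Gamma_t(\theta)'.
$$
Here $D_n(\theta)$ is $D$ with $E\eta_t^j$ replaced by $\sum_tw_t\eta_t^j(\theta)/\sum_tw_t$ for $j=3,4$. Let $\Omega=K'(KJ^{-1}\Sigma J^{-1}K')^{-1}K$, and define $\Omega_n(\theta)$ in the same way from $J_n(\theta)$ and $\Sigma_n(\theta)$. The Wald, Lagrange multiplier and quasi-likelihood ratio statistics are
$$
W_n=n\|\hat\theta_n\|^2_{\Omega_n(\hat\theta_n)},\qquad
L_n=n\|J_n(\tilde\theta_n)^{-1}\partial F_n(\tilde\theta_n)\|^2_{\Omega_n(\tilde\theta_n)},\qquad
Q_n=2n\{F_n(\tilde\theta_n)-F_n(\hat\theta_n)\}.
$$
These are the statistics of JLZ, except that the information form $J_n$ replaces the Hessian $\partial^2F_n$.

Let $\lambda^{\Lambda_0}$ be the $J$-projection of $Z$ onto $\Lambda_0=\{\lambda\in\Lambda:K\lambda=0\}$, and put
$$
W=\|\lambda^\Lambda\|_\Omega^2,\qquad Q=\|Z-\lambda^{\Lambda_0}\|_J^2-\|Z-\lambda^\Lambda\|_J^2 .
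$$
The *plug-in critical values* are the quantiles of $W$ and $Q$ computed with $J_n(\hat\theta_n)$ and $\Sigma_n(\hat\theta_n)$ in place of $J$ and $\Sigma$. They are the values simulated by Algorithm 3.1 of JLZ. As there, the user must specify the cone $\Lambda$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) If (R) and $H_0$ hold, then $W_n\to_{\mathcal L}W$, $L_n\to_{\mathcal L}\chi^2_{d_3}$ and $Q_n\to_{\mathcal L}Q$. If $\Lambda$ is correctly specified, each plug-in test has asymptotic level $\beta$ whenever the $(1-\beta)$-quantile of its limit is positive.*

*(ii) If (R) holds and $H_0$ is false, the plug-in tests based on $W_n$ and $Q_n$ have power tending to one.*

*(iii) If (R) fails, then, whether or not $H_0$ holds,*
$$
\liminf_nP(W_n=Q_n=0)>0,\qquad \liminf_nP(L_n\le x)>0\quad\text{for every }x>0.
$$

*When $b>6$, all three statements also hold with $\partial^2F_n$ in place of $J_n$.*

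Thus, under (R), the user need not know which of the three rates applies. Outside (R), no non-negative critical values make the Wald or the quasi-likelihood ratio test consistent. We do not study the portmanteau test of JLZ.

## 4. An example

Let $\eta_t\sim\mathcal N(0,1)$ and
$$
y_t=\eta_t\sqrt{1+\alpha y_{t-g}^2}.\tag{4.1}
$$
Here $\gamma=\frac12\log(\alpha/\alpha^*)$, where $\alpha^*=\exp(-E\log\eta_t^2)\approx3.562$. Fit any ADAR model with $q\ge g$, using the preferred weight of JLZ and a sufficiently large $\Theta$.

Each strand is the same ARCH(1) process, whatever the value of $g$. Nevertheless, the asymptotic mean squared error of every estimated coefficient grows like $(\alpha^*-\alpha)^{-g}$ as $\alpha\uparrow\alpha^*$. At $\alpha=\alpha^*$, the rate is $n^{1/4}$ for $g=1$ and $\sqrt{\log n}$ for $g=2$. For $g=3$, the fitted model is conditionally homoscedastic with probability bounded away from zero as $n\to\infty$.

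This loss is not intrinsic to the data. The unweighted GQMLE that uses only lag $g$ estimates $\alpha<\alpha^*$ with the usual asymptotic variance
$$
2\Big[E\frac{y^4}{h^2}-\Big(E\frac{y^2}{h^2}\Big)^2\Big/E\frac1{h^2}\Big]^{-1},\qquad h=1+\alpha y^2 .
$$
By (A.5) below, applied to one strand, $Eh^{-1}\le C|\gamma|$ and $Eh^{-2}\ge c|\gamma|$. Since $\alpha y^2/h=1-1/h$, this variance tends to the finite limit $2\alpha^{*2}$.

## Appendix A: Proofs of theorems

Call a function $\mathsf F(x,\eta)$ *admissible* if $\|\mathsf F(x,\eta)\|\le C(1+\eta^4)\rho(x)^\varepsilon$ for some $\varepsilon>0$. Under (R), Lemma B.5 supplies a measure $\mu$ and random normalizers $N_n\to\infty$, with a law of large numbers for admissible functions.

This law is uniform over $\Theta$ for a family that is continuous in $\theta$ and has an admissible envelope. To see this, apply it to suprema and infima over small balls, and use dominated convergence and compactness.

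### Proof of Theorem 2.1

(i) Write $h=h_t(\theta)$, $h_0=h_t(\theta_0)$, $e=\eta_t\sqrt{h_0}$ and $v=(\phi-\phi_0)'\mathbf y_{t-1}$, and omit time indices. Since $\sup_\theta w|\ell(\theta)|\le C(1+\eta^2)\rho^{b-2}$, almost surely
$$
\sup_\Theta\big|nF_n(\theta)/N_n-F(\theta)\big|\to0,\tag{A.1}
$$
where $F$ is continuous and
$$
F(\theta)-F(\theta_0)=\frac12\int w\Big\{\log\frac h{h_0}+\frac{h_0}h-1+\frac{v^2}h\Big\}d\mu .
$$
The measure $\mu$ dominates a measure with a positive Lebesgue density. Hence the last integral is positive for $\theta\ne\theta_0$, which gives strong consistency. For the same reason, $J$ and $\Sigma$ are positive definite.

We have $\partial_\phi\ell=-(e-v)\mathbf y/h$ and $\partial_\alpha\ell=\frac12\mathbf x\{1/h-(e-v)^2/h^2\}$. Subtraction gives the exact identity $\partial\ell(\theta)-\partial\ell(\theta_0)=A(\theta)(\theta-\theta_0)$, where
$$
A(\theta)=\begin{pmatrix}\dfrac{\mathbf y\mathbf y'}h&\dfrac{e\,\mathbf y\mathbf x'}{hh_0}\\[2ex]
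\dfrac{(2e-v)\mathbf x\mathbf y'}{2h^2}&\Big(\dfrac{\eta^2}{2h^2}+\dfrac{\eta^2-1}{2hh_0}\Big)\mathbf x\mathbf x'\end{pmatrix}.
$$
The family $wA(\theta)$ has the admissible envelope $C(1+\eta^2)\rho^{b-4}$, and $A(\theta_0)$ has conditional mean $\Gamma\Gamma'$.

Put $Z_n=-J^{-1}N_n^{-1/2}\,n\,\partial F_n(\theta_0)$. Since $\partial\ell(\theta_0)=-\Gamma(\eta,(\eta^2-1)/\sqrt2)'$, Lemma B.5(ii) gives $(N_n/a_n,Z_n)\to_{\mathcal L}(\xi,Z)$ with independent components. Uniformly over shrinking neighbourhoods of $\theta_0$ in $\Theta$,
$$
n\,\partial F_n(\theta)=-\sqrt{N_n}\,JZ_n+N_n\{J+o_p(1)\}(\theta-\theta_0)+o_p(\sqrt{N_n}).\tag{A.2}
$$
The last term is zero here, and is included for use in (ii). The suprema over $\Theta$ of $w_t\|\Gamma_t(\theta)\|^2$ and $w_t\{1+\eta_t^4(\theta)\}$ are also admissible. So, uniformly over the same neighbourhoods,
$$
(n/N_n)\,\big(J_n(\theta),\Sigma_n(\theta)\big)=(J,\Sigma)+o_p(1).\tag{A.3}
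$$

Let $\lambda=\sqrt{N_n}(\theta-\theta_0)$. Integrating (A.2) along a segment yields
$$
2n\{F_n(\theta)-F_n(\theta_0)\}=\|Z_n-\lambda\|_J^2-\|Z_n\|_J^2+o_p(1+\|\lambda\|^2).\tag{A.4}
$$
The left side is non-positive at $\hat\theta_n$, so $\hat\lambda_n=\sqrt{N_n}(\hat\theta_n-\theta_0)=O_p(1)$.

Let $\lambda_n$ be the $J$-projection of $Z_n$ onto $\Lambda$. With probability tending to one, $\theta_0+\lambda_n/\sqrt{N_n}\in\Theta$. The projection inequality, (A.4) and the minimizing property of $\hat\theta_n$ give
$$
\|\hat\lambda_n-\lambda_n\|_J^2\le\|Z_n-\hat\lambda_n\|_J^2-\|Z_n-\lambda_n\|_J^2\le o_p(1).
$$
Projection is continuous, so (i) follows.

(ii) Let $\theta_1$ have $\omega=\omega_1\in(\underline\omega,\bar\omega)$ and all other coordinates zero. Let $P^N$ be the law under which (1.1) is run with $\theta_1$ for $t\le N$ and with $\theta_0$ for $t>N$. Take $N\to\infty$ and any $n=n(N)\ge N$.

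Under $P^N$, the first $N$ observations are i.i.d. The ergodic theorem and the martingale central limit theorem therefore replace Lemma B.5 for the sums over $t\le N$. The normalizer is $N$, and $\mu$ is the law of $m$ independent copies of $\sqrt{\omega_1}\eta_1$.

For $t>N$,
$$
\sup_\Theta w_t\big\{1+|\ell_t(\theta)|+\|\partial\ell_t(\theta)\|+\|\Gamma_t(\theta)\|^2+\eta_t^4(\theta)\big\}\le C(1+\eta_t^4)\rho(X_{t-1})^{b-4}.
$$
By Lemma B.4(iv), the sum of the right side over all $t>N$ has expectation bounded uniformly in $N$. Consequently (A.1), in probability, and (A.2)–(A.4) hold under $P^N$ with $(\theta_1,N)$ in place of $(\theta_0,N_n)$. The cone $\Lambda$ now constrains all of $\alpha_1,\dots,\alpha_q$. The argument of (i), followed by (A.2), gives
$$
N^{-1/2}\,n\,\partial F_n(\hat\theta_n)\to_{\mathcal L}J(\lambda^\Lambda-Z).
$$

Let $\iota$ be the vector with ones in the $q$ constrained coordinates and zeros elsewhere. At $Z=-J^{-1}\iota$ we have $\lambda^\Lambda=0$ and $J(\lambda^\Lambda-Z)=\iota$. By continuity, these $q$ coordinates of the limit are all positive with positive probability. A positive derivative in $\alpha_i$ at the minimizer forces $\hat\alpha_{in}=0$.

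So the event $E_n=\{\hat\alpha_{1n}=\dots=\hat\alpha_{qn}=0\}$ satisfies $\liminf_NP^N(E_{n(N)})\ge2c$, where $c>0$ does not depend on the sequence $n(N)$. Hence there is a fixed $N$ with $\inf_{n\ge N}P^N(E_n)\ge c$.

The vector $(y_1,\dots,y_N)$ has a positive density under both $P^N$ and $P$, and the conditional laws of the later observations coincide. Thus $P^N\ll P$ on the whole path space. If $P(E_n)$ tended to zero along a subsequence, so would $P^N(E_n)$. This proves (ii). $\square$

### Proof of Theorem 2.2

Use the notation of Lemma B.4. By Lemma B.5(iii), the stationary law is $\mu=\mu_0/(ME_*\tau)$. The term $t=0$ in the definition of $\mu_0$ shows that $\mu_0\ge\nu_*$, where $\nu_*$ is the law of $X_0$ under $P_*$. This law has a positive density and is the same for all $\theta_0\in\mathcal K$. Lemma B.4(i) and (iii) now give, uniformly in $\theta_0$,
$$
\mu\ge c|\gamma|^g\nu_*,\qquad \int\rho^\varepsilon d\mu\le C_\varepsilon|\gamma|^g\quad(\varepsilon>0).\tag{A.5}
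$$
On $\mathcal K$ we also have
$$
c\rho^4\operatorname{diag}(\mathbf y\mathbf y',\mathbf x\mathbf x')\le\Gamma\Gamma'\le C\rho^{-4}I_d .
$$
Since $0<w\le C\rho^b$ with $b>4$ and $D$ is positive definite, all eigenvalues of $J$ and $\Sigma$ have order $|\gamma|^g$. The matrix bounds follow.

The upper bound for $E(\lambda_j^\Lambda)^2$ follows from $\|\lambda^\Lambda\|_J\le\|Z\|_J$. For the lower bound, the density of $|\gamma|^{g/2}Z$ is uniformly bounded below on $[1,2]^d\subset\Lambda$, and $\lambda^\Lambda=Z$ whenever $Z\in\Lambda$. $\square$

### Proof of Theorem 3.1

(i) The argument for Theorem 2.1(i) also shows that $\tilde\lambda_n=\sqrt{N_n}(\tilde\theta_n-\theta_0)$ is the projection of $Z_n$ onto $\Lambda_0$, up to $o_p(1)$. By (A.3), $n\Omega_n=N_n\{\Omega+o_p(1)\}$ at both estimators. This gives the limit of $W_n$, and (A.4) gives that of $Q_n$. By (A.2), (A.3) and $K\tilde\lambda_n=0$,
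$$
\sqrt{N_n}\,KJ_n(\tilde\theta_n)^{-1}\partial F_n(\tilde\theta_n)=-KZ_n+o_p(1).
$$
Hence $L_n\to_{\mathcal L}Z'\Omega Z\sim\chi^2_{d_3}$.

The laws of $W$ and $Q$ are continuous in $(J,\Sigma)$, and do not change when both matrices are multiplied by the same positive number. By (A.3), the plug-in laws therefore converge weakly, in probability, to the true limits.

Both $W$ and $Q$ are non-negative functions of $Z$ that are positively homogeneous of degree two. Each is thus the product of a $\chi^2_d$ variable and an independent non-negative variable. Unless it vanishes a.s., its distribution function is continuous and strictly increasing on $(0,\infty)$. The statement on the level follows.

(ii) We have $W_n/N_n\to\theta_0'\Omega\theta_0>0$ in probability. By (A.1),
$$
Q_n/N_n\to2\Big\{\min_{\theta\in\Theta,\,K\theta=0}F(\theta)-F(\theta_0)\Big\}>0.
$$
The plug-in critical values are $O_p(1)$ by (A.3) and the scale invariance just noted.

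(iii) On the event $E_n$ in the proof of Theorem 2.1(ii), $W_n=Q_n=0$. Since $K\theta_1=0$, the proof of (i) gives $L_n\to_{\mathcal L}\chi^2_{d_3}$ under $P^N$, for every sequence $n(N)\ge N$. The same absolute continuity argument then applies to the events $\{L_n\le x\}$.

Finally, $\sup_\Theta w\|\partial^2\ell\|\le C(1+\eta^2)\rho^{b-6}$, and $\partial^2\ell(\theta_0)$ has conditional mean $\Gamma\Gamma'$. For $b>6$, (A.3) therefore holds for $\partial^2F_n$, both under (R) and under $P^N$. $\square$

## Appendix B: Lemmas

Assumptions 2.1 and 2.2 are in force. The true parameter ranges over a set $\mathcal K$ as in Theorem 2.2, possibly a single point. Constants are uniform over $\mathcal K$, except in asymptotic equivalences and in statements about $\gamma>0$ or the failure of (R). They may depend on $\varepsilon$.

**Lemma B.1.** *There is $t_0$ such that, for every $z_0\ne0$, the vector $z_{t_0}$ has an almost everywhere positive density. Its law is continuous in total variation as a function of $(\theta_0,z_0)$.*

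*Proof.* Let $v_t$ be the first coordinate of $z_t$, and put $\varsigma_t=\varsigma(z_{t-1})$. Since lag $k$ of a strand is active, $z_t\ne0$ a.s. for all $t$. Since $\eta_t$ has a density,
$$
P(v_t=\zeta,\ \varsigma_t>0)=0\quad\text{for every function $\zeta$ of $\eta_1,\dots,\eta_{t-1}$.}\tag{B.1}
$$
Fix $l$ with $\tilde\alpha_l>0$. If $v_t\ne0$, then $\varsigma_{t+l}>0$, and so $v_{t+l}\ne0$ a.s. Let $\mathcal R_j$ be the set of residues modulo $l$ of those $t\in(jl,(j+1)l]$ for which $v_t\ne0$. Almost surely, these sets increase with $j$, and $\mathcal R_k$ is non-empty.

Suppose that $\mathcal R_j=\dots=\mathcal R_{j+k+1}=\mathcal R$, where $\mathcal R$ is non-empty and proper. The active lags of a strand have greatest common divisor one. So there are $t\in((j+k+1)l,(j+k+2)l]$ and an active lag $i$ such that $t\notin\mathcal R$ and $t-i\in\mathcal R$, modulo $l$. Then $v_t=0$ and $v_{t-i}\ne0$. By (B.1), $\varsigma_t=0$, so $\tilde\alpha_i=0$ and $\tilde\phi_i\ne0$.

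Now take the smallest $i$ with $\tilde\phi_iv_{t-i}\ne0$. The equation $v_t=0$ reads
$$
v_{t-i}=-\tilde\phi_i^{-1}\sum_{i'>i}\tilde\phi_{i'}v_{t-i'}.
$$
Also $t-i-l>jl$ has its residue in $\mathcal R$, so $\varsigma_{t-i}>0$. By (B.1), this has probability zero.

Hence $\mathcal R_j$ contains all residues for $j\ge k+l(k+1)$. There is thus a fixed $t_1$ such that all coordinates of $z_{t_1}$ are non-zero a.s.

From a point with non-zero coordinates, the next $k$ values have the joint density
$$
\prod_t\varsigma_t^{-1}f\{(v_t-\tilde\phi'z_{t-1})/\varsigma_t\}.
$$
Wherever all $v_t\ne0$, it is positive, and continuous in the parameter and the starting point. By Scheffé's lemma, this $k$-step law is continuous in total variation. For fixed innovations, $z_{t_1}$ is continuous in $(\theta_0,z_0)$. Dominated convergence proves the lemma with $t_0=t_1+k$. $\square$

Let $S_t\in\mathbb R^k$ be the state of one strand, intercepts included. Write $S_t=G(S_{t-1},\eta_t)$, and let $\mathsf P$ be the transition operator. Note that $\|G(x,\eta)-H(x,\eta)\|\le C(1+|\eta|)$.

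**Lemma B.2.** *The limit $\gamma$ exists and does not depend on $z_0\ne0$. There are a constant $\delta>0$, a number $\sigma^2\in[c,C]$, and functions $V\ge0$, $R$ and $\psi$ such that*
$$
|V+\log\rho|\le C,\qquad \mathsf PV-V=\gamma+R,\qquad|R|\le C\rho^\delta,\qquad|\psi|\le C.
$$
*The increment $\Delta=V(G(x,\eta))-V(x)$ satisfies $\sup_xEe^{|\Delta|/2}\le C$. For $0<s\le1/4$, the function $\Psi_s=e^{-sV}(1+s^2\psi/2)$ satisfies*
$$
\mathsf P\Psi_s-\Psi_s=e^{-sV}\big\{-s\gamma-sR+s^2\sigma^2/2+O(s^2\rho^\delta+s^3)\big\}.\tag{B.2}
$$

*Proof. Step 1: negative moments.* We claim that
$$
E\big(\|x\|/\|H(x,\eta)\|\big)^{1/2}\le C\quad(x\ne0),\qquad E\big(\|x\|/\|G(x,\eta)\|\big)^{1/2}\le C\quad(\|x\|\text{ large}).\tag{B.3}
$$
This is clear if $\|(x_1,\dots,x_{k-1})\|\ge c_1\|x\|$. Otherwise, write the new coordinate divided by $\|x\|$ as $A+\eta B$. Since lag $k$ is active, $\max(|A|,B)\ge c$ when $c_1$ is small and, for $G$, $\|x\|$ is large.

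The bounded density gives $P(|A+\eta B|\le\varepsilon)\le C\varepsilon/B$. If $|A|\ge c\ge2\varepsilon$, Chebyshev's inequality also gives the bound $CB^2$. In all cases the probability is at most $C\varepsilon^{2/3}$, and (B.3) follows.

*Step 2: the Poisson equation.* Let $\Pi$ be the transition operator of $z_t/\|z_t\|$ on the unit sphere. By Lemma B.1 and compactness, the total variation distance between $\Pi^{t_0}(z,\cdot)$ and $\Pi^{t_0}(z',\cdot)$ is at most $1-c$. So $\Pi$ has an invariant law $\varpi$, and
$$
\|\Pi^t\chi-\varpi(\chi)\|_\infty\le C\varrho^t\|\chi\|_\infty\quad\text{for some }\varrho<1.
$$
We have $\|H(z,\eta)-H(z',\eta)\|\le C(1+|\eta|)\|z-z'\|$. By (B.3) and the Cauchy–Schwarz inequality, $\Pi$ multiplies Hölder seminorms of exponent $\delta\le1/4$ by at most $C$. For a $\delta$-Hölder function $\chi$, therefore,
$$
|\Pi^t\chi(z)-\Pi^t\chi(z')|\le C\min\{\varrho^t,\ C^t\|z-z'\|^\delta\}.
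$$
Bound the minimum by a geometric mean with a small exponent on the second term. It follows that $\hat\chi=\sum_{t\ge0}\{\Pi^t\chi-\varpi(\chi)\}$ is bounded and Hölder, with a smaller exponent. It solves $\hat\chi-\Pi\hat\chi=\chi-\varpi(\chi)$.

*Step 3: two corrections.* The function $\chi_1(z)=E\log\|H(z,\eta)\|$ is Hölder, by (B.3) and the inequality $\log(1+x)\le x^\delta/\delta$. Summing increments shows that $\gamma=\varpi(\chi_1)$.

Put $V_0(x)=\log\|x\|+\hat\chi_1(x/\|x\|)$ and $\Delta_0=V_0(H(x,\eta))-V_0(x)$. Then $E\Delta_0=\gamma$, and for all small $\delta\le1/8$,
$$
|V_0(x)-V_0(x')|\le C\big\{\|x-x'\|/\min(\|x\|,\|x'\|)\big\}^\delta.\tag{B.4}
$$
The function $\chi_2=E\Delta_0^2$ depends only on $x/\|x\|$. It is bounded and Hölder by (B.3), (B.4) and the Cauchy–Schwarz inequality. Set $\sigma^2=\varpi(\chi_2)$, $\psi(x)=\hat\chi_2(x/\|x\|)$ and $\psi(0)=0$. After decreasing $\delta$, (B.4) holds for $\psi$ too.

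As $\hat\chi_1$ is bounded, for a large $C$ we have
$$
\sigma^2\ge\inf_{\|z_0\|=1}P(\|z_{t_0+1}\|>C\|z_{t_0}\|).
$$
This probability is positive by Lemma B.1, and lower semicontinuous in $(\theta_0,z_0)$ by Fatou's lemma. So $\sigma^2\ge c$.

*Step 4: restoring the intercepts.* Let $V=V_0+\|\hat\chi_1\|_\infty$ on $\{\|x\|\ge1\}$, and $V=0$ elsewhere. The exponential moment of $\Delta$ follows from (B.3) and $\|G\|\le C(1+|\eta|)(1+\|x\|)$. For large $\|x\|$, (B.4) gives
$$
|\Delta-\Delta_0|+|\psi(G)-\psi(H)|\le C\big\{(1+|\eta|)/\min(\|G\|,\|H\|)\big\}^\delta .
$$
This also covers the change made to $V_0$ inside the unit ball, which is at most $C\|G\|^{-\delta}$. By (B.3), the right side has $L^2$ norm at most $C\|x\|^{-\delta}$. Hence
$$
E\Delta=\gamma+O(\rho^\delta),\qquad E\Delta^2+\mathsf P\psi-\psi=\sigma^2+O(\rho^\delta).
$$
For bounded $x$ these estimates are trivial. Expanding $e^{-s\Delta}$ to second order proves (B.2). $\square$

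We now split each strand, following Nummelin (1984). Let $B_j\in\mathbb R^m$ be the block of its $m$ latest values at strand time $jm$. Given $S_{jm}=x$, the block $B_{j+1}$ has a positive density $f_\theta(x,y)$ that is continuous in $(\theta,x,y)$. Define $\varepsilon_0>0$ and a positive probability density $\nu$ by
$$
\varepsilon_0\nu(y)=\min\{f_\theta(x,y):\theta\in\mathcal K,\ \|x\|\le1\}.
$$
Using independent uniform variables, *mark* the index $j\ge1$ with probability
$$
I(\|S_{(j-1)m}\|\le1)\,\frac{\varepsilon_0\nu(B_j)}{f_{\theta_0}(S_{(j-1)m},B_j)}.
$$
Given that $j$ is marked, $B_j$ has law $\nu$ and is independent of earlier blocks and marks. Let $T$ be the first marked index. The subscript $\nu$ means that $B_0\sim\nu$, and a function of the state is regarded as a function of the block. Note that $\nu(V)\le C$, because $\varepsilon_0\nu\le f_{\theta_0}(0,\cdot)$.

**Lemma B.3.** *(i) For every $\varepsilon>0$, $\sup_xE_x\sum_{t<mT}\rho(S_t)^\varepsilon\le C$.*

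*(ii) If $\gamma<0$, then $E_\nu T\asymp|\gamma|^{-1}$.*

*(iii) If $\gamma=0$, then $T<\infty$ a.s. and $1-E_\nu e^{-\lambda T}\sim c\sqrt\lambda$ as $\lambda\downarrow0$.*

*(iv) If $\gamma>0$, then $P_\nu(T=\infty)>0$.*

*Proof.* (i) From any point of a ball $\mathcal B$, a mark occurs within $3m$ steps with probability at least $c$. Hence
$$
cP_x(t<mT,\ S_t\in\mathcal B)\le P_x(t<mT\le t+3m).
$$
Summing over $t$, the expected number of visits to $\mathcal B$ before $mT$ is at most $3m/c$.

It suffices to treat small $\varepsilon<\delta$. By (B.2), there is a ball $\mathcal B$ containing the unit ball such that
$$
\pm(\mathsf P\Psi_\varepsilon-\Psi_\varepsilon)\ge c\rho^\varepsilon-CI_{\mathcal B},\tag{B.5}
$$
with the plus sign if $\gamma\le0$ and the minus sign if $\gamma>0$. Since $\Psi_\varepsilon$ is bounded, Dynkin's formula at $\min(n,mT)$ proves (i) on letting $n\to\infty$.

(ii) Put
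$$
\bar V(x)=V(x)-\nu(V)+E_x\sum_{t<mT}R(S_t).
$$
By (i), $|\bar V-V|\le C$. Since $\nu$ has full support, whenever $\bar V\ge0$ we have
$$
c\le\nu\{(V-C)^+\}\le\nu(\bar V)\le C.\tag{B.6}
$$
The process $V(S_t)-\sum_{i<t}\{\gamma+R(S_i)\}$ is a martingale whose increments have bounded conditional absolute means. Stopping at $\min(n,mT)$ and using $V\ge0$ shows that $E_xT<\infty$. Optional stopping at $mT$ then gives $m|\gamma|E_xT=\bar V(x)$. Now apply (B.6).

(iii) By (B.5) and $\varepsilon<\delta$, the function $V-\Psi_\varepsilon$ has non-positive drift outside a ball. It is bounded below and tends to infinity with $\|x\|$. Supermartingale convergence gives $P_x(\|S_t\|\to\infty)=0$. By (i), $\|S_t\|\to\infty$ a.s. on $\{T=\infty\}$. Hence $T<\infty$ a.s.

Fatou's lemma, applied to the martingale in (ii), gives $\bar V\ge0$. By (B.6),
$$
\kappa:=E_\nu\sum_{t<mT}R(S_t)=\nu(\bar V)>0 .
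$$
Let $\lambda=s^2\sigma^2/2$. By (B.2),
$$
(1+\lambda)\Psi_s-\mathsf P\Psi_s=se^{-sV}R+O(s^2\rho^\delta+s^3).
$$
The block $B_T$ has law $\nu$ and is independent of $T$. The discounted Dynkin formula therefore gives
$$
\nu(\Psi_s)\big\{1-E_\nu(1+\lambda)^{-mT}\big\}=E_\nu\sum_{t<mT}(1+\lambda)^{-t-1}\big\{se^{-sV}R+O(s^2\rho^\delta+s^3)\big\}(S_t).
$$
The $s^3$ term contributes $O(s^3/\lambda)\{1-E_\nu(1+\lambda)^{-mT}\}$, and $s^3/\lambda=O(s)$. By (i) and dominated convergence, the other terms contribute $s\{\kappa+o(1)\}$. Since $\nu(\Psi_s)\to1$,
$$
1-E_\nu(1+\lambda)^{-mT}\sim\kappa\sqrt{2\lambda}/\sigma.
$$
This proves (iii).

(iv) For small $\varepsilon$, the function $\Psi_\varepsilon$ is positive, bounded below on $\mathcal B$, and tends to zero at infinity. By (B.5), it is a supermartingale along the chain until $\mathcal B$ is hit. From a distant point, the chain thus avoids $\mathcal B$ forever with positive probability. No mark occurs on that event, and $\nu$ has full support. $\square$

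Mark the $g$ strands independently. Let $\tau$ be the first index $j\ge1$ marked in all of them, and put $M=gm$. Together, the blocks of index $j$ consist of the $y_t$ with $(j-1)M<t\le jM$. Under $P_*$, let the initial blocks be independent with law $\nu$. Define
$$
\mu_0(A)=E_*\sum_{0\le t<M\tau}I(X_t\in A).
$$
The common marks form an intersection of independent renewal processes. See Alexander and Berger (2016) for the general theory of two such processes. A classical Fourier argument suffices here.

**Lemma B.4.** *(i) If $\gamma<0$, then $E_*\tau\asymp|\gamma|^{-g}$.*

*(ii) Let $\gamma=0$ and $\lambda\downarrow0$. Then $1-E_*e^{-\lambda\tau}\sim c\sqrt\lambda$ if $g=1$, and $1-E_*e^{-\lambda\tau}\sim c/\log(1/\lambda)$ if $g=2$.*

*(iii) If $\gamma\le0$, then $\int\rho^\varepsilon d\mu_0\le C$ for every $\varepsilon>0$.*

*(iv) If (R) fails, then $\sup_xE_x\sum_{t\ge0}\rho(X_t)^\varepsilon<\infty$ for every $\varepsilon>0$.*

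*Proof.* Let $U_0=1$ and $U_j=P_\nu(j\text{ is marked})$. The common marks have renewal sequence $U_j^g$. Put $\hat T(z)=E_\nu z^T$. For $|z|<1$,
$$
\sum_jU_jz^j=\frac1{1-\hat T(z)},\qquad \sum_jU_j^gz^j=\frac1{1-E_*z^\tau}.\tag{B.7}
$$

(i) Since $P_\nu(T=1)>0$, the renewal theorem gives $U_j\to1/E_\nu T$. Applying it again to $U_j^g$ gives $E_*\tau=(E_\nu T)^g$. Now use Lemma B.3(ii).

(ii) The case $g=1$ is Lemma B.3(iii). That lemma also shows that a sum of $n$ independent copies of $T$, divided by $n^2$, converges to a positive $1/2$-stable law. Thus
$$
\hat T(e^{-\zeta/n^2})^n\to e^{-c\sqrt\zeta}\quad\text{uniformly on }\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le2\}.
$$
Taking continuous logarithms gives $n\{1-\hat T(e^{-\zeta/n^2})\}\to c\sqrt\zeta$, uniformly on the same set. Hence
$$
|1-\hat T(z)|\sim c|1-z|^{1/2}\quad\text{as }z\to1,\ |z|\le1.\tag{B.8}
$$
The function $1-\hat T$ has no other zero in the closed disc, because $P_\nu(T=1)>0$. By Parseval's identity, as $a\uparrow1$,
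$$
\sum_jU_j^2a^{2j}=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\vartheta}{|1-\hat T(ae^{i\vartheta})|^2}\sim\frac1{\pi c^2}\log\frac1{1-a}.
$$
With (B.7), this proves the case $g=2$.

(iii) It suffices to consider small exponents, so take $\varepsilon\le1/2$. Lemma B.2 gives $\mathsf P\rho^\varepsilon\le C\rho^\varepsilon$. For $jM\le t<(j+1)M$, the vector $X_t$ contains the state of each strand at some strand time in $[jm,(j+1)m]$. By independence of the strands,
$$
E\Big[\sum_{jM\le t<(j+1)M}\rho(X_t)^{g\varepsilon}\ \Big|\ \text{blocks and marks up to }j\Big]\le C\prod_{r}\rho(S^{(r)}_{jm})^\varepsilon.\tag{B.9}
$$
Define
$$
e_j=E_\nu\rho(S_{jm})^\varepsilon,\qquad e_j^\circ=E_\nu[\rho(S_{jm})^\varepsilon;T>j],\qquad e_j^*=E_*\Big[\prod_r\rho(S^{(r)}_{jm})^\varepsilon;\tau>j\Big].
$$
Decomposing at the last mark gives the convolution identity $e=U*e^\circ$. Decomposing at the last common mark gives $(e_j^g)=(U_j^g)*e^*$. Apply Young's inequality to the first identity, with the $j$th terms multiplied by $a^{j/g}$, where $0<a<1$. This gives
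$$
\Big(\sum_jU_j^ga^j\Big)\Big(\sum_je_j^*a^j\Big)=\sum_je_j^ga^j\le\Big(\sum_jU_j^ga^j\Big)\|e^\circ\|_1^g .
$$
So $\|e^*\|_1\le\|e^\circ\|_1^g\le C$ by Lemma B.3(i). Together with (B.9), this proves (iii).

(iv) We first show that $U\in\ell^g$. If $\gamma>0$, then $U\in\ell^1$ by Lemma B.3(iv). If $\gamma=0$, then (B.8) gives
$$
|1-\hat T(ae^{i\vartheta})|^{-3/2}\le C|\vartheta|^{-3/4}\qquad(1/2\le a<1,\ |\vartheta|\le\pi).
$$
The right side is integrable. The Hausdorff–Young inequality and monotone convergence yield $U\in\ell^3$, which suffices for $g\ge3$.

Decomposing at the first mark gives
$$
E_x\rho(S_{jm})^\varepsilon=E_x[\rho(S_{jm})^\varepsilon;T>j]+\sum_{i\le j}P_x(T=i)\,e_{j-i}.
$$
The $\ell^g$ norm of this sequence is at most $C+\|U\|_g\|e^\circ\|_1$, uniformly in $x$. Take expectations in (B.9), sum over $j$, and apply Hölder's inequality across the $g$ strands. $\square$

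The last lemma is of the type proved by Darling and Kac (1957). For the asymptotic independence in (ii), compare Kasahara (1984) and Karlsen and Tjøstheim (2001). We give a proof that includes the logarithmic case.

**Lemma B.5.** *Under (R), there are an invariant measure $\mu=c_0\mu_0$, with $c_0>0$, and random variables $N_n\to\infty$ a.s., such that (i) and (ii) hold from every starting point.*

*(i) For admissible $\mathsf F$, $\ N_n^{-1}\sum_{t\le n}\mathsf F(X_{t-1},\eta_t)\to\int E\mathsf F(x,\eta)\,\mu(dx)$ a.s.*

*(ii) If $E\mathsf F(x,\eta)=0$ for all $x$ and $\|\mathsf F\|^2$ is admissible, then*
$$
\Big(N_n/a_n,\ N_n^{-1/2}\sum_{t\le n}\mathsf F(X_{t-1},\eta_t)\Big)\to_{\mathcal L}\Big(\xi,\ \mathcal N\big(0,\textstyle\int E\mathsf F\mathsf F'\,d\mu\big)\Big),
$$
*with independent components.*

*(iii) Whether or not (R) holds, a stationary law exists if and only if $\gamma<0$. It is then unique and equals $\mu=\mu_0/(ME_*\tau)$.*

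*Proof.* By Lemma B.4, $P_*(\tau<\infty)=1$. So $\tau$ is finite a.s. from Lebesgue almost every initial block. It is then finite from every starting point, since the first block has a density. The measure $\mu_0$ is invariant because $X_{M\tau}$ and $X_0$ have the same law under $P_*$.

Let $\tau_0<\tau_1<\cdots$ be the common marks, and let $N_n^0$ be the number of $i\ge1$ with $M\tau_i\le n$. Define the cycle sums
$$
Y_i=\sum_{M\tau_{i-1}<t\le M\tau_i}\mathsf F(X_{t-1},\eta_t).
$$
The tours formed by the blocks with indices in $[\tau_{i-1},\tau_i)$ are i.i.d. Each $Y_i$ is a function of tour $i$ and the first block of tour $i+1$. Hence $\{Y_i\}$ is stationary and 1-dependent.

(i) By Lemma B.4(iii), $EY_1=\int E\mathsf F\,d\mu_0$ is finite. Apply the ergodic theorem to $\{Y_i\}$. The cycle sums of $\|\mathsf F\|$ are integrable too, so the last incomplete cycle is negligible. The initial stretch is a.s. finite. This proves (i) for $(N_n^0,\mu_0)$, and hence for $N_n=N_n^0/c_0$ and $\mu=c_0\mu_0$, with any $c_0>0$.

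(ii) By Lemma B.4, for $s,\lambda>0$,
$$
E\exp\{-\lambda M\tau_{\lceil sa_n\rceil}/n\}\to\exp(-cs\lambda^\upsilon),
$$
where $\upsilon=1,\frac12,0$ in the three cases of Theorem 2.1. When $\upsilon=0$, the limit law on $[0,\infty]$ has mass $e^{-cs}$ at zero and the rest at infinity. We have
$$
\{N_n^0\ge sa_n\}=\{M\tau_{\lceil sa_n\rceil}\le n\}.
$$
For all but at most one $s$, the probability of this event therefore tends to $I(cs<1)$, $P(|\mathcal N(0,1)|\ge cs/\sqrt2)$ or $e^{-cs}$, respectively. So $N_n^0/a_n\to_{\mathcal L}c_0\xi$, which fixes $c_0$.

By optional stopping, the $Y_i$ are martingale differences with covariance $\int E\mathsf F\mathsf F'\,d\mu_0$. By Doob's inequality, the largest partial sum within a cycle is square integrable. The incomplete cycles are thus $o(\sqrt{N_n})$ a.s. The process
$$
\mathbb W_n(s)=a_n^{-1/2}\sum_{i\le sa_n}Y_i
$$
converges to a Brownian motion $\mathbb W$ with that covariance. This is the invariance principle for stationary ergodic square integrable martingale differences (Billingsley, 1999, Section 18).

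It remains to show that the finite-dimensional distributions of $\mathbb W_n$ are asymptotically independent of $M\tau_{\lceil sa_n\rceil}/n$. Group the cycles into batches of $h$, and delete the last $Y_i$ of each batch. At a fixed time, the deleted terms contribute $O(1/h)$ to the second moment of $\mathbb W_n$. Let $Y^*$ be the sum of the remaining terms in a batch, and $\tau^*$ the total length of its $h$ cycles. These pairs are i.i.d. across batches.

Put $A_n=\exp(iv'Y^*/\sqrt{a_n})-1$ and $A_n'=\exp(-\lambda M\tau^*/n)-1$. Then $E|A_n|\to0$, $|A_n'|\le1$ and $E|A_n'|=O(1/a_n)$. For every $\varepsilon>0$,
$$
E|A_nA_n'|\le\varepsilon\|v\|E|A_n'|+2P(\|Y^*\|>\varepsilon\sqrt{a_n})\le C\varepsilon/a_n+o(1/a_n).
$$
So the joint transform of one batch differs from the product of its marginal transforms by $o(1/a_n)$. Multiply over the $O(a_n)$ batches, allowing $(v,\lambda)$ to take finitely many values, and then let $h\to\infty$. This proves the asymptotic independence.

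Thus $(\mathbb W_n,N_n^0/a_n)\to_{\mathcal L}(\mathbb W,c_0\xi)$ with independent components. Evaluating $\mathbb W_n$ at $N_n^0/a_n$ and using Brownian scaling proves (ii).

(iii) If $\gamma<0$, the law of large numbers gives $c_0=1/(ME_*\tau)$, so $\mu$ is a probability measure. Uniqueness follows because (i) holds from every starting point. If $\gamma\ge0$, then $n^{-1}\sum_{t\le n}\rho(X_t)\to0$ in probability from every starting point, by (i) and (ii) or by Lemma B.4(iv). This excludes a stationary law. $\square$
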